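# On the worst-case optimum of minimum satisfiability for planar and minor-free formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many clauses of a CNF formula can always be falsified at once when its incidence graph is planar or excludes a clique minor. Clauses may have any length, but may not contain a variable together with its complement. We show that every planar formula with $m$ clauses has an assignment that falsifies at least $m/8$ of them, and that this is tight. Our main result is that, for unweighted formulas whose incidence graph has no $K_t$ minor, the worst-case fraction is $\Theta(2^{-t})$, with absolute implied constants. The fraction is exactly $2^{2-t}$ for $t=3,4,5$, and exactly $2^{-w}$ for incidence treewidth at most $w$. For planar formulas we also find the exact fraction for Horn clauses, and for every bound $b\ge2$, $b\neq5$, on the number of occurrences of a variable.

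*Keywords:* Minimum satisfiability; Planar formulas; Graph minors; Combinatorial problems

## 1. Introduction

The minimum satisfiability problem (MINSAT) of Kohli, Krishnamurti and Mirchandani [7] asks for a truth assignment that falsifies as many clauses of a CNF formula as possible. Marathe and Ravi [10] related it to vertex cover through an *auxiliary graph*, in which two clauses are adjacent when they contain opposite literals. They observed that this graph is planar if the formula is planar and each variable occurs at most three times. By the four color theorem, a quarter of the clauses of such a formula can be falsified together. With more occurrences the auxiliary graph may be dense. A random assignment does not help either, since the clauses may be long.

In this paper, we ask what fraction of the clauses can be falsified on the strength of the incidence graph alone. For planar formulas the answer is $1/8$, the same as for clauses of length three. It is $1/4$ with at most two or three occurrences per variable, $1/6$ with four, and already $1/8$ with six. For five occurrences we only place it between $1/8$ and $1/7$. For planar Horn formulas it is $1/4$.

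We then let $\varphi(t)$ be the worst-case fraction over formulas whose incidence graph has no $K_t$ minor. The formula consisting of all clauses of length $t-2$ on $t-2$ variables shows that $\varphi(t)\le 2^{2-t}$. We prove equality for $t=3,4,5$. Our main theorem states that this example is extremal up to an absolute constant factor for every $t\ge3$. Thus, excluding a $K_t$ minor guarantees about as much as bounding the clause length by $t$. The constant we obtain is very large, and the theorem concerns unweighted clauses.

We have not found this question in the literature. Complexity questions for planar MINSAT are studied in [3], and conditions that make a planar formula satisfiable are given in [17]. The closest bounds come from oriented coloring. If the incidence edges are oriented by sign, then clauses with opposite literals are joined by a directed path of length two, so they receive different oriented colors. The bound of Ochem and Pinlou [16] for triangle-free planar graphs therefore gives the fraction $1/40$. The method of Raspaud and Sopena [18] gives $2^{-w}/(w+1)$ for treewidth $w$ and, together with [6], $2^{-O(t^2)}$ when $K_t$ is excluded. Arguments that pay a factor of two per unit of degeneracy, as in [4], cannot reach $2^{-O(t)}$, because the degeneracy can be of order $t\sqrt{\log t}$. Related colorings of general signed graphs are considered in [12].

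Our planar bound is a short deduction from a theorem of Naserasr, Rollová and Sopena [13,14]. The special case of clauses on the faces of a triangulation is known in the language of covering arrays (see [11]). The main theorem does not depend on these results. Its proof is a recursion that uses repeated separators, as in [9], and a contraction argument of the kind used in [5].

Section 2 collects the definitions and the results we quote. Section 3 contains our bounds.

## 2. Definitions and preliminaries

**Minimum satisfiability (MINSAT).**

*Instance:* A list $I$ of $m$ clauses over a set of Boolean variables, no clause containing both a variable and its complement.

*Required:* An assignment under which as few clauses as possible are true.

Repeated clauses are allowed, and an empty clause is always false. We write $OPT(I)$ for the optimum and put $F(I)=m-OPT(I)$. The *worst-case fraction* of a class of instances is the infimum of $F(I)/m$ over its members with $m\ge1$.

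The *incidence graph* $B_I$ has a node for each clause and each variable, and joins each clause to its variables. We call $I$ *planar* if $B_I$ is planar. Two clauses *clash on* $x$ if one contains $x$ and the other contains $\bar x$. The *auxiliary graph* $G_I$ has the clauses as nodes and the clashing pairs as edges.

**Observation 2.1** [10]. *A set of clauses can be falsified by one assignment if and only if it is independent in $G_I$. In particular, $F(I)\ge m/\chi(G_I)$.*

**Fact 2.2.** *Let $G$ have $n$ nodes and no $K_h$ minor.*

(1) *$G$ has $O(h\sqrt{\log h})\,n$ edges* [8,19].

(2) *For each $M\ge1$, one can delete at most $4h^{3/2}n/\sqrt M$ nodes so that every remaining component has at most $M$ nodes.*

Part (2) follows from the theorem of [1] that deleting at most $h^{3/2}\sqrt n$ nodes leaves components with at most $n/2$ nodes. Apply it repeatedly to components with $n'>M$ nodes, and charge $h^{3/2}/\sqrt{n'}$ to each of their nodes. The total charge on a node is at most $h^{3/2}M^{-1/2}/(1-2^{-1/2})$.

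Below, $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise.

**Fact 2.3** [13,14]. *Let $G(V,E)$ be a simple bipartite planar graph and let $\sigma:E\to\mathbb F_2$. There are maps $\kappa:V\to\{1,2,3,4\}$ and $\beta:V\to\mathbb F_2$ such that every edge $uv$ satisfies*
$$\sigma(uv)=\beta(u)+\beta(v)+[\kappa(u)=\kappa(v)].$$

This says that every signed bipartite planar simple graph has a homomorphism to $K_{4,4}$ with a negative perfect matching; see also [15, Theorem 2.3]. Its proof rests on an edge-coloring theorem of Guenin, and through it on the four color theorem.

The *Wagner graph* is an 8-cycle with its four long diagonals. It is cubic and has no triangle.

**Fact 2.4** [20]. *Every edge-maximal graph with no $K_5$ minor can be built from planar graphs and Wagner graphs by repeatedly pasting along cliques with at most three nodes.*

## 3. Worst-case optimum of MINSAT

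### 3.1. A bound for planar MINSAT

We prove the bound in a form that survives pasting.

**Definition 3.1.** A *marked graph* is a simple graph in which each node is declared a clause or a variable, and each edge between a variable $x$ and a clause $c$ carries a bit $\sigma(xc)$. Edges between nodes of the same kind are allowed. A *$w$-realization* consists of a set $\Omega$ of $2^w$ points, a point $p(c)\in\Omega$ for each clause, and a function $f_x:\Omega\to\mathbb F_2$ for each variable, such that:

(R1) $f_x(p(c))=\sigma(xc)$ whenever $x$ and $c$ are adjacent;

(R2) adjacent clauses have different points;

(R3) the functions of any $j\le w$ pairwise adjacent variables take each of their $2^j$ joint values on exactly $2^{w-j}$ points.

We call the $2^j$ sets in (R3) the *cells* of these variables.

Mark $B_I$ by letting $\sigma(xc)$ be the value of $x$ that makes its literal in $c$ false. For each $\omega\in\Omega$, the assignment $x\mapsto f_x(\omega)$ then falsifies every clause with $p(c)=\omega$. Hence a $w$-realization of $B_I$, or of a marked supergraph, shows that $\chi(G_I)\le2^w$.

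**Lemma 3.2.** *Every planar marked graph has a 3-realization.*

**Proof.** Replace each edge $uv$ between nodes of the same kind by two paths of length two, one with bits $0,0$ and the other with bits $0,1$. (This gadget is from [14].) The new graph is simple, planar and bipartite, so Fact 2.3 provides $\kappa$ and $\beta$. If $\kappa(u)=\kappa(v)$, the bits on both paths would sum to $\beta(u)+\beta(v)$, which is impossible. Thus adjacent nodes of the same kind have different values of $\kappa$.

Let $\Omega=\{1,2,3,4\}\times\mathbb F_2$, and put
$$p(c)=(\kappa(c),\beta(c)),\qquad f_x(i,e)=e+\beta(x)+[i=\kappa(x)].$$
Conditions (R1) and (R2) hold. For distinct $i_1,i_2,i_3$, the vector $([i=i_1],[i=i_2],[i=i_3])$ runs through $100,010,001,000$. Adding $(1,1,1)$ gives the other four vectors. This proves (R3) for three variables, and the cases $j<3$ follow by dropping coordinates. □

**Theorem 3.3.** *If $I$ is planar, then $G_I$ is 8-colorable, and so $OPT(I)\le 7m/8$.*

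### 3.2. Tightness of the bound

With indices taken modulo 3, let $I_8$ consist of the clauses
$$c^+=(y_0\vee y_1\vee y_2),\qquad c^-=(\bar y_0\vee\bar y_1\vee\bar y_2),$$
$$a_i=(y_i\vee\bar y_{i+1}\vee z_i),\qquad b_i=(y_i\vee\bar y_{i+1}\vee\bar z_i)\qquad(i=0,1,2).$$
Any two of them clash, so $F(I_8)=1$. To draw $B_{I_8}$ on the sphere, put $c^+$ and $c^-$ at the poles and $y_0,z_0,y_1,z_1,y_2,z_2$ in this order on the equator. Place $a_i$ just north of $z_i$ and $b_i$ just south of it. No edges need cross, so Theorem 3.3 is tight.

**Proposition 3.4.** *Consider planar instances in which each variable occurs in at most $b$ clauses. The worst-case fraction is $1/4$ for $b=2,3$, is $1/6$ for $b=4$, and is $1/8$ for $b\ge6$. For $b=5$ it lies in $[1/8,1/7]$.*

**Proof.** In $I_8$ each variable occurs at most six times. Deleting $c^-$ leaves seven pairwise clashing clauses with $b=5$. Deleting $c^+$ as well leaves six with $b=4$. For $b=2$, take four clauses and a separate clashing variable for each pair. The incidence graph is then a subdivision of $K_4$.

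Conversely, $G_I$ is planar when $b\le3$ [10], and hence 4-colorable. When $b=4$, draw the edges arising from each variable close to its star in a plane drawing of $B_I$. Cyclically consecutive clauses are joined without crossings, and the two possible diagonals cross only each other. Graphs that can be drawn with at most one crossing per edge are 6-colorable [2]. Theorem 3.3 covers $b\ge5$. □

### 3.3. Bounded treewidth and small excluded cliques

**Theorem 3.5.** *If $B_I$ has treewidth at most $w$, where $w\ge1$, then $\chi(G_I)\le2^w$. The worst-case fraction for these instances is $2^{-w}$.*

**Proof.** Add edges to $B_I$, marked arbitrarily, and order the nodes so that the earlier neighbors of each node form a clique of size at most $w$. We build a $w$-realization in this order. Suppose that the earlier neighbors of the next node are $j$ variables and at most $w-j$ clauses.

If the node is a clause, (R1) prescribes a cell of the $j$ variables. This cell has $2^{w-j}>w-j$ points, so one of them satisfies (R2).

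If the node is a variable and $j<w$, its function is prescribed on at most $w-j\le2^{w-j-1}$ points, which are distinct by (R2). We can therefore make it $1$ on exactly half of each cell, which gives (R3). If $j=w$, nothing is prescribed. We take the sum of the $w$ earlier functions, and any $w$ of the resulting $w+1$ functions satisfy (R3).

For tightness, take all $2^w$ clauses of length $w$ on $w$ variables. Every assignment falsifies exactly one of them, and $K_{w,2^w}$ has treewidth at most $w$. □

**Theorem 3.6.** *If $B_I$ has no $K_5$ minor, then $\chi(G_I)\le8$.*

**Proof.** Extend $B_I$ to an edge-maximal graph with no $K_5$ minor, marking the new edges arbitrarily. By Fact 2.4 and Lemma 3.2, it suffices to treat pasting and the Wagner graph.

Suppose that two graphs with 3-realizations are pasted along a clique with at most three nodes. In both realizations, the variables of the clique divide the points into cells of the same size. The clauses of the clique occupy distinct points, in the cells prescribed by $\sigma$. Hence some bijection between the two point sets makes the realizations agree on the clique. Every clique of the pasted graph lies in one of the two parts, so we obtain a 3-realization.

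For a marked Wagner graph, let $\Omega=\mathbb F_2^3$. We choose the $f_x$ to be nonzero linear forms so that adjacent variables have different forms, and the variable neighbors of each clause have linearly independent forms. If there is no clause, a greedy choice works. Otherwise there are at most seven variables, and we give them distinct nonzero forms at random. A given triple is dependent with probability $1/5$. At most four clauses have three variable neighbors, since five would send fifteen edges to at most three nodes of degree three. So a suitable choice exists.

As there are no triangles, (R3) holds. A clause with $j$ variable neighbors has $2^{3-j}>3-j$ points satisfying (R1), so the points can be chosen greedily to satisfy (R2). □

Graphs with no $K_3$ minor have treewidth at most one, and graphs with no $K_4$ minor have treewidth at most two. Graphs of treewidth at most $t-2$ have no $K_t$ minor. We obtain the following.

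**Corollary 3.7.** *$\varphi(t)\le2^{2-t}$ for all $t\ge3$, with equality for $t=3,4,5$.*

### 3.4. MINSAT with an arbitrary excluded clique

Fix $t\ge3$ and put $d=t-2$. The plan is to cut the formula into small pieces and to set the variables in the cut at random. A clause with far fewer than $d$ such variables is then likely enough to be falsified. The remaining clauses of a piece contain nearly all of a large clique in a minor of $B_I$. Outside that clique they must exclude a much smaller minor, so they can be cut again into much smaller pieces. The next definition records the state of this process.

**Definition 3.8.** For an integer $r\ge0$, an *$r$-configuration* is a triple $(I,Q,Y)$, where $I$ is an instance and $Q,Y$ are disjoint sets of variables, such that:

(1) $B_I$ has no $K_t$ minor even after $Q$ is made a clique;

(2) every clause contains at least $d-r$ variables of $Q$.

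Variables outside $Q\cup Y$ are *free*. Set the variables of $Q\cup Y$ independently and uniformly at random, and then set the free variables so as to falsify as many clauses as possible. The *value* of the configuration is $2^d$ times the expected number of falsified clauses.

For an $r$-configuration we write
$$H=B_I-Q,\qquad h=(r+2)^2+1,\qquad N=r^5 .$$
Since $|Q|\le d+1$, each clause omits at most $r+1$ variables of $Q$.

Let $r_0$ be a sufficiently large integer, independent of $t$. In particular, for $r\ge r_0$ we have $h^2+r+2\le N$ and $4h^{3/2}\le N$, and an $n$-node graph with no $K_h$ minor has at most $h^2n$ edges.

**Lemma 3.9.** *$H$ has no $K_h$ minor.*

**Proof.** Suppose that it has one. A branch set with no clause is a single variable, and variables are not adjacent in $H$. So at least $(r+2)^2$ branch sets contain a clause, and we use only these.

Perform $r+2$ rounds. At the start of round $i$, let $Q_i$ be the set of nodes of $Q$ adjacent to some unused branch set. Choose an unused branch set. For each of the at most $r+1$ nodes of $Q_i$ not adjacent to it, choose an unused branch set adjacent to that node. Merge the chosen sets, of which there are at most $r+2$, and declare them used.

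The $r+2$ merged sets are connected and pairwise adjacent. Since $Q_1\supseteq\dots\supseteq Q_{r+2}$, each is adjacent to every node of $Q_{r+2}$. Moreover $|Q_{r+2}|\ge d-r$. Once $Q$ is made a clique, we have a clique minor of order at least $d+2=t$, a contradiction. □

**Lemma 3.10.** *Let $r\ge r_0$ and let $U$ be a set of variables outside $Q$. Let $\mathcal P$ be a family of disjoint, pairwise non-adjacent, connected subgraphs of $H-U$, each containing a clause. For $P\in\mathcal P$, let $Q_P$ be the set of variables of $Q\cup U$ that occur in the clauses of $P$. Then all but at most $N|U|$ members $P$ have the following properties:*

(1) *the incidence graph of the clauses of $P$ has no $K_t$ minor even after $Q_P$ is made a clique;*

(2) *$|Q_P|\le d$.*

**Proof.** Start with $B_I$ and make $Q$ a clique. Suppose that some unused member $P$ has two nodes $x,y\in Q_P$ that are not currently adjacent. One of them, say $x$, is in $U$. Contract $P$ into $x$, and declare $P$ used. This makes $x$ adjacent to all other nodes of $Q_P$. Repeat as long as possible.

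The graph induced on $U$ is always a minor of $H$. By Lemma 3.9, at most $h^2|U|$ steps have $y\in U$. After the first contraction into a node $x$, it has at most $r+1$ non-neighbors in $Q$. So at most $(r+2)|U|$ steps have $y\in Q$. Thus at most $N|U|$ members are used.

If $P$ is never used, then $Q_P$ is a clique in the final minor. No variable of a clause of $P$ lies in a used member, so (1) follows. Contracting $P$ gives a clique of order $|Q_P|+1\le t-1$, which proves (2). □

**Lemma 3.11.** *Let $r\ge r_0$, and let $(I,Q,Y)$ be an $r$-configuration with $m$ clauses and value $V$. For every integer $s\ge-1$ there is a family of $s$-configurations $(I_P,Q_P,Y_P)$, empty when $s=-1$, whose numbers of clauses $m_P$ and values $V_P$ satisfy*
$$\sum_P V_P\le V,\qquad \sum_P|Y_P|\le\frac{2m}{N^2},$$
$$m\le\sum_P m_P+\frac{4m}{N}+2N^{15}|Y|+2^{-s-1}N^{36}V .$$

**Proof.** *Step 1: Removing redundant variables.* The value depends on the free variables only through the set of pairs of clauses that clash on some free variable. Delete free variables from the formula, one at a time, as long as this set is unchanged. We still have an $r$-configuration with the same $m$ and $V$.

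Each remaining free variable has a pair of clauses that clash on it and on no other free variable. These pairs are distinct, and they are the edges of a minor of $H$ on the $m$ clauses. So there are at most $h^2m$ free variables, and $H-Y$ has at most $Nm$ nodes.

*Step 2: Cutting at two scales.* Apply Fact 2.2(2) to $H-Y$ twice. We obtain a set $S_1$ with $|S_1|\le m/N^{16}$ whose deletion leaves components with at most $N^{36}$ nodes. We also obtain a set $S_2$ with $|S_2|\le m/N^5$ whose deletion leaves components with at most $N^{14}$ nodes. Put $S=S_1\cup S_2$, so that $|S|\le2m/N^5$. Let $A_1$ and $A$ be the sets of variables in $S_1$ and $S$ respectively.

A *piece* is a component of $H-Y-S$ that contains a clause. It is *large* if it has more than $N^3$ clauses, and *small* otherwise. Apply Lemma 3.10 to the large pieces with $U=Y\cup A_1$, and separately to the small pieces with $U=Y\cup A$. This defines $Q_P$ for each piece.

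Discard the clauses in $S$ and the clauses of the exceptional pieces. Their number is at most
$$\frac{2m}{N^5}+N\Bigl(|Y|+\frac m{N^{16}}\Bigr)N^{14}+N\Bigl(|Y|+\frac{2m}{N^5}\Bigr)N^3\le\frac{4m}N+2N^{15}|Y| .$$

*Step 3: Counting short clauses.* Call a remaining clause *short* if it has at most $d-s-1$ variables in $Q\cup Y\cup A_1$. When $s=-1$, every remaining clause is short, by Lemma 3.10(2).

Let there be $m_0$ short clauses. Choose one from each component of $H-Y-S_1$ that contains any. We get at least $m_0/N^{36}$ clauses, no two of which share a variable outside $Q\cup Y\cup A_1$. Set $Q\cup Y\cup A_1$ at random. For each chosen clause, all its literals on these variables are false with probability at least $2^{-(d-s-1)}$. All the chosen clauses for which this happens can then be falsified together.

Setting $A_1$ at random is no better than setting it optimally. Hence $V\ge2^{s+1}m_0/N^{36}$, that is, $m_0\le2^{-s-1}N^{36}V$.

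*Step 4: Forming the new configurations.* If $s=-1$, the proof is complete. Otherwise, for each non-exceptional piece $P$, let $I_P$ consist of its clauses that are not short. If $P$ is small, put $Y_P=\emptyset$. If $P$ is large, let $Y_P$ be the set of variables of $A\setminus A_1$ adjacent to $P$.

Each clause of $I_P$ has at least $d-s$ variables in $Q\cup Y\cup A_1$, and these all belong to $Q_P$. By Lemma 3.10(1), the triple $(I_P,Q_P,Y_P)$ is an $s$-configuration. Every clause of $I$ is discarded, is short, or belongs to some $I_P$. This gives the bound on $m$.

For both kinds of pieces, $Q_P\cup Y_P$ is the set of neighbors of $P$ in $Q\cup Y\cup A$, and the free variables of $I_P$ lie in $P$. After setting $Q\cup Y\cup A$ at random, we can therefore optimize all the $I_P$ separately. Hence $\sum_PV_P\le V$.

Finally, contract each large piece to a node. These nodes and $A$ span a minor of $H$ with at most $m/N^3+2m/N^5$ nodes and at least $\sum_P|Y_P|$ edges. Therefore
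$$\sum_P|Y_P|\le N\Bigl(\frac m{N^3}+\frac{2m}{N^5}\Bigr)\le\frac{2m}{N^2}.\qquad\square$$

**Theorem 3.12.** *There is an absolute constant $\Lambda$ with the following property. For every $t\ge3$, if $I$ has $m$ clauses and $B_I$ has no $K_t$ minor, then*
$$F(I)\ge\frac{m}{\Lambda\,2^{t-2}} .$$
*Consequently $\varphi(t)=\Theta(2^{-t})$.*

**Proof.** Put $\Lambda=4r_0^{2880}$. We show by induction on $r\ge r_0$ that every $r$-configuration satisfies
$$m\le\Lambda\Bigl(1-\frac1r\Bigr)V+r^{76}|Y|.\tag{$*$}$$

If $r\le r_0^{16}$, then $N^{36}\le\Lambda/4$ and $4/N\le1/2$. Lemma 3.11 with $s=-1$ gives $m\le\Lambda V/2+4r^{75}|Y|$, which implies $(*)$.

If $r>r_0^{16}$, take $s=\lfloor r^{1/16}\rfloor$. Then $r_0\le s<r$ and $s^{76}\le N$. Since $r_0$ is large, we also have
$$2^{-s-1}N^{36}\le\frac1N,\qquad \frac1s\ge\frac1r+\frac7N .$$
Applying the induction hypothesis to the configurations of Lemma 3.11, we get
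$$\sum_Pm_P\le\Lambda\Bigl(1-\frac1s\Bigr)V+\frac{2m}N .$$
The bound on $m$ in that lemma now gives
$$\Bigl(1-\frac6N\Bigr)m\le\Lambda\Bigl(1-\frac1s+\frac1N\Bigr)V+2r^{75}|Y| .$$
Here $1-1/s+1/N\le(1-1/r)(1-6/N)$ and $1-6/N\ge1/2$. So $(*)$ follows.

For the given instance, $(I,\emptyset,\emptyset)$ is an $r$-configuration with $r=\max(d,r_0)$, and its value is $2^dF(I)$. Thus $(*)$ gives the bound on $F(I)$. The matching upper bound on $\varphi(t)$ is Corollary 3.7. □

**Corollary 3.13.** *The sequence $2^{t-2}\varphi(t)$, $t\ge3$, is non-increasing and converges to a positive limit.*

**Proof.** Take two copies of an instance on disjoint sets of variables. Add a new variable uncomplemented to every clause of one copy, and complemented to every clause of the other. This doubles $m$, leaves $F$ unchanged, and increases the order of the largest clique minor by at most one. Hence $\varphi(t+1)\le\varphi(t)/2$. By Theorem 3.12, the limit is at least $1/\Lambda$. □

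We do not know whether the limit is 1, that is, whether $\varphi(t)=2^{2-t}$ for all $t\ge3$.

### 3.5. MINSAT with Horn clauses

Following [10], we call a formula *Horn* if no clause has two complemented literals. It is shown there that this restriction does not make MINSAT easier to approximate. Its effect on the worst-case fraction, however, is exponential.

**Proposition 3.14.** *For planar Horn instances, the worst-case fraction is $1/4$. For Horn instances whose incidence graph has no $K_t$ minor, it is $\Omega(1/(t\sqrt{\log t}))$.*

**Proof.** In $B_I$, contract each clause that has a complemented literal into the variable of that literal. Suppose that $c$ contains $\bar x$ and $c'$ contains $x$. Then $c$ is merged with $x$, while $c'$ is not. So the images of $c$ and $c'$ are distinct and adjacent, and every proper coloring of this minor yields a proper coloring of $G_I$. The four color theorem and Fact 2.2(1) give the two lower bounds.

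The four Horn clauses $(\bar x)$, $(x\vee\bar y)$, $(x\vee y\vee\bar z)$ and $(x\vee y\vee z)$ clash pairwise and form a planar instance. Hence $1/4$ is tight. □
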